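# The round complexity of maximal *k*-service assignment with placement policies

Claude

*Autonomous unpublished manuscript*

**Abstract**
In $k$-SERVICE ASSIGNMENT a client needs a prescribed number, at most $k$, of neighboring servers, and any choice of servers will do. The distributed algorithms of Halldórsson, Köhler and Rawitz rest on a subroutine that finds a maximal assignment of unit-demand clients in $O(k^2\log n)$ CONGEST rounds. The subroutine still works if each client has a private *placement policy*, an arbitrary family of acceptable server sets of size at most $k$. We ask whether a polynomial dependence on $k$ is necessary in this generality, and show that it is. For $\log^2 n\le k\le n^{1/2-\varepsilon}$, randomized CONGEST algorithms need $\Omega(k)$ rounds, even with unit capacities and policies of polynomial description length, while $O(k\log n)$ rounds suffice. For unit capacities and unrestricted $k$ the complexity is $\tilde\Theta(\sqrt n)$, against $O(\log^2 n)$ in LOCAL. We also obtain a tight bound for complete bipartite networks with unit capacities, sets of size exactly $k$, no more clients than servers, and $k^{2+\Omega(1)}\le n\le k^{O(1)}$. There the complexity with $b$-bit messages is $\Theta(k\log k/\log(kb))$ for $\log n\le b\le 2^{\sqrt k}$. In particular, it is $\Theta(k)$ for every bandwidth from logarithmic to polynomial.

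## 1 Introduction

This paper studies MAXIMAL $k$-SERVICE ASSIGNMENT ($k$-MSA). The input is a bipartite network of capacitated servers and unit-demand clients. Each client $c$ privately holds a *policy* $F_c$, a family of sets of at most $k$ neighboring servers, which we call its *acceptable stars*. The task is to give some clients one acceptable star each, within the capacities, so that no further client can be added.

The problem comes from the work of Halldórsson, Köhler and Rawitz [10] on $k$-SERVICE ASSIGNMENT ($k$-SA). There every client has a *threshold* policy: it accepts any $\kappa(c)\le k$ of its neighbors. After grouping the clients by demand and profit, they compute a maximal assignment for each group by running Luby's algorithm [17] on a virtual graph of $n^{O(k)}$ stars. This takes $O(k^2\log n)$ rounds, and it is the only source of the dependence on $k$ in their running times.

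A main motivation for $k$-SA is fault tolerance, and for that purpose server sets of equal size need not be equally good. A client may refuse servers that tend to fail together. The subroutine of [10] handles such restrictions with no extra communication, since a client can simply leave out the stars that it does not accept. This suggests a question: is the polynomial dependence on $k$ caused by the simulation, or must every algorithm with this flexibility pay it?

There are reasons to expect that it can be avoided. With unit capacities and one star per client, the problem is maximal matching in a hypergraph, which takes $O(\log n)$ CONGEST rounds whatever the rank [13]. With unbounded messages, $O(\log^2 n)$ rounds suffice for all policies, by acting greedily along a network decomposition [15] of the square of the network. Moreover, the task needs little communication: if the clients take turns, each announces just one star. Nevertheless, the dependence is necessary.

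**Our results** The lower bounds hold for randomized algorithms with success probability $1/2$, and use unit capacities only.

1. In CONGEST, $k$-MSA needs $\Omega(k)$ rounds when $\log^2 n\le k\le n^{1/2-\varepsilon}$, for any constant $\varepsilon>0$. It can be solved in $O(k\log n)$ rounds on every network, with arbitrary capacities.
2. For unit capacities and unrestricted $k$, the CONGEST complexity lies between $\Omega(\sqrt{n/\log n})$ and $O(\sqrt{n\log n})$.
3. Call an instance *complete* if the network is complete bipartite, all capacities are 1, all stars have exactly $k$ servers, and there are no more clients than servers. For such instances with $k^{2+\Omega(1)}\le n\le k^{O(1)}$, the complexity with $b$-bit messages is $\Theta(k\log k/\log(kb))$ whenever $\log n\le b\le 2^{\sqrt k}$.
4. With $t$ clients and $k\ge t^2$, $\Omega(t)$ rounds are needed even if every client may broadcast $2^{k/t}$ bits per round. In this regime, taking turns is asymptotically optimal.

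The hard policies are given by polynomials over a finite field. Their description length, and the time to test a star, are polynomial in $n$ and the bandwidth.

The lower bounds concern maximality under general policies. They do not apply to threshold policies, or to approximation by other means. Our algorithms count and sample acceptable stars, which may take $n^{O(k)}$ local time.

**Related work** Balliu et al. [5] proved that maximal matching in hypergraphs of degree $\Delta$ and rank $r$ needs $\Omega(\min\{\Delta r,\log_{\Delta r}n\})$ deterministic LOCAL rounds. By the decomposition argument above, bounds based on locality cannot exceed $O(\log^2 n)$ for our problem.

Our lower bound is proved in the blackboard model, in which Dobzinski, Nisan and Oren [8] began the study of how much interaction an allocation requires. For maximal or constant-approximate bipartite matching with polylogarithmic messages, Alon et al. [1] proved a bound of $\Omega(\log\log n)$ rounds, and Braverman and Oshman [7] raised it to $\Omega(\log n/\log\log n)$. Assadi [2] proved a similar bound for approximating subadditive auctions with polynomial messages. Assadi, Kol and Zhang [3] proved $\Omega(\log\log n)$ for maximal matching and maximal independent set with polylogarithmic messages when both endpoints see each edge. All these bounds are sublogarithmic. With unit capacities, $k$-MSA is maximal matching in a hypergraph of rank $k+1$ whose edges are divided among the players. To our knowledge, no polynomial round lower bound was known for this task. Karp, Upfal and Wigderson [12] proved a polynomial bound for maximal sets in independence systems, but for oracle queries rather than arbitrary messages.

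Our proof does not use round elimination. It draws on two older ideas. The first is that a short message about a random table is essentially worth a few of its entries, as in Unruh's presampling [19]. The second is that independent sets of high entropy are rarely disjoint, as in the disjointness bound of Babai, Frankl and Simon [4]. Our algorithms are adaptations of known ones. The first refines [10], and Lotker, Patt-Shamir and Pettie [16] had earlier run Luby's algorithm on an implicit graph by sampling the best of many priorities. The second adapts the filtering method of Lattanzi et al. [14], which Hanguir and Stein [11] applied to hypergraphs.

**Paper organization** Section 2 gives the problem, three cited tools, and the models. Section 3 proves the lower bounds, and Sect. 4 gives the algorithms.

## 2 Preliminaries

### 2.1 Problem definition

An instance of $k$-MSA is a bipartite graph $G=(C,S,E)$ with $n=|C|+|S|$ nodes, where $k\le n$. Each server $s\in S$ has a positive integer capacity $cap(s)$. Each client $c\in C$ has a family $F_c$ of nonempty subsets of $N(c)$ of size at most $k$, known only to $c$.

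An *assignment* chooses at most one star from each $F_c$, so that every server $s$ lies in at most $cap(s)$ chosen stars. A client with a chosen star is *satisfied*, and a server with spare capacity is *free*. The assignment is *maximal* if no unsatisfied client has an acceptable star consisting of free servers. Each client must output its own part of a maximal assignment.

### 2.2 Notation and tools

We write $[m]=\{1,\dots,m\}$, and $q(A)=\sum_{v\in A}q(v)$ for a function $q$ and a set $A$. We use the following results.

**Fact 1** (Bellare and Rompel [6]) *Let $D\ge4$ be even, and let $Z$ be a sum of $D$-wise independent variables in $[0,1]$, with $\mathbb E Z=\mu$. Then $\Pr[|Z-\mu|\ge a]\le 8\big((D\mu+D^2)/a^2\big)^{D/2}$ for all $a>0$.*

**Fact 2** (Dubhashi and Ranjan [9]) *Throw balls independently into bins, each ball with its own distribution. The bin loads $N_v$ are negatively associated. In particular, $\Pr[N_v\le1\text{ for all }v]\le\prod_v\Pr[N_v\le 1]$.*

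**Fact 3** (Métivier et al. [18]) *Give the vertices of a graph independent values from one continuous distribution. Deleting the local minima and their neighbors deletes at least half of the edges in expectation.*

### 2.3 Execution models

In the *network model with bandwidth $b$*, nodes have $O(\log n)$-bit identifiers and know $n$ and $k$. In each synchronous round, a link carries $b$ bits in each direction. Local computation is unrestricted. CONGEST is the case $b=\Theta(\log n)$.

In the *blackboard model with bandwidth $B$*, everything except the policies is public. In each round, all clients simultaneously write $B$ bits each on a board that everyone can read. The output must be determined by the final board and the public coins.

**Observation 4** *Fix all of the input except the policies of some clients, each of degree at most $\Delta$. An $R$-round network algorithm with bandwidth $b$ gives an $(R+1)$-round blackboard protocol for these clients with bandwidth $\Delta b$.*

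*Proof* Make all coins public. The clients in question write their outgoing messages on the board, so everyone can simulate all other nodes. In one more round, each of them writes the characteristic vector of its star. □

## 3 Lower bound

In this section we show that on random policies a protocol can, on average, use up only an $O(\log(kmB)/k)$ fraction of the free servers per round, where $m$ is the number of clients.

A protocol need not commit to any star before it ends. We therefore attribute each output star to a round in which the board made it noticeably more likely to be acceptable. Few acceptable stars are singled out in this way. Those of one round are independent across clients and hard to predict. The stars in the output must be aimed at servers left free by earlier rounds, and then a birthday argument limits how many of them can be disjoint.

### 3.1 Hard instances

Let $\lambda$ and $g$ be powers of 4, and let $k$ and $B$ be positive integers. Put $m=\lambda g$ and $Q=kmB$, and assume that

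$$4^7\le\lambda\le g\qquad\text{and}\qquad k\ge112\,g\ln Q. \tag{1}$$

Define

$$\tau=1/g,\qquad h=4\sqrt{gm},\qquad \delta=h^{-k},\qquad D=2Q,\qquad \beta=7\ln Q .$$

Then $h$ is a power of 2, $2h/m=8/\sqrt\lambda$, $\beta g\le k/16$, and $k\ge10^6\ln Q$.

The network is complete bipartite, with $m$ clients and server set $[k]\times[m]$. All capacities are 1. We think of $k$ racks with $m$ servers each. A *word* $x\in[m]^k$ stands for the star $\{(\ell,x_\ell):\ell\in[k]\}$, so two words are *disjoint* if they differ in every position.

Identify $[m]^k$ with the field of order $m^k$, whose elements are strings of $k\log_2m$ bits. Each client $c$ independently draws a uniformly random polynomial $f_c$ of degree less than $D$. It accepts $x$ if the first $k\log_2h$ bits of $f_c(x)$ are zero. Thus the events $x\in F_c$ have probability $\delta$ and are $D$-wise independent. A policy is described by $Dk\log_2m$ bits.

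The first lemma shows that a maximal assignment must nearly fill the racks.

**Lemma 5** *With probability at least $1-1/Q$, every $F_c$ meets every box $A_1\times\dots\times A_k$ in which all $|A_\ell|\ge2h$.*

*Proof* The number of acceptable words in such a box has mean $\mu\ge2^k\ge128D$. By Fact 1 with $a=\mu$, it is zero with probability at most $8(2D/\mu)^{D/2}\le8^{1-D}$. There are $m\le Q$ clients and at most $2^{km}\le 2^Q$ boxes. □

### 3.2 Candidate stars

Fix a deterministic blackboard protocol with bandwidth $B$ and $R\le m$ rounds. Let $\Pi_j$ be the board after $j$ rounds. For a value $\pi$ of $\Pi_j$, let $I_c(\pi)$ be the set of polynomials with which $c$ would write, in each round, the message recorded in $\pi$, given the earlier rounds of $\pi$. The event $\Pi_j=\pi$ is the intersection over $c$ of the events $f_c\in I_c(\pi)$. This gives the usual rectangle property.

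**Observation 6** *Given $\Pi_j$, the polynomials are independent, and $f_c$ is uniform on $I_c(\Pi_j)$. For $j\ge 1$, the set $I_c(\Pi_j)$ is determined by $\Pi_{j-1}$ and $f_c$.*

Define $P_j(c,x)=\Pr[x\in F_c\mid\Pi_j]$, so that $P_0(c,x)=\delta$. A word $x$ is a *candidate of $c$ in round $j$* if

$$x\in F_c\qquad\text{and}\qquad P_{j-1}(c,x)<4\delta\le P_j(c,x).$$

By Observation 6, the candidates of $c$ in round $j$ are determined by $\Pi_{j-1}$ and $f_c$.

**Lemma 7** *With probability at least $1-10/Q$, both of the following hold.*

(i) *No client has more than $Q^4$ candidates in any round.*

(ii) *Every acceptable word that the output gives to a client is a candidate of that client in some round.*

*Proof* Fix $c$ and $j$. Once the other polynomials are fixed, $\Pi_j$ is determined by the $jB\le Q$ bits written by $c$. The sets $I_c(\Pi_j)$ then partition the possible $f_c$ into at most $2^Q$ classes. Hence, except with probability $2^{Q-D}=2^{-Q}$, the set $I_c(\Pi_j)$ contains at least a $2^{-D}$ fraction of all polynomials.

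Fix a value $\pi$ of $\Pi_j$ with this property. Let $V$ be the set of words with $P_j(c,x)\ge4\delta$ at $\pi$. Put $Z=|F_c\cap V|$ and $z=\mathbb E[Z\mid\Pi_j=\pi]$, so that $z\ge4\delta|V|$. Without conditioning, $D$-wise independence gives

$$\mathbb E[Z^D]=\sum_{x^1,\dots,x^D\in V}\delta^{|\{x^1,\dots,x^D\}|}\le(\delta|V|+D)^D .$$

Indeed, each successive word is either new, with at most $|V|$ choices of weight $\delta$, or a repetition, with fewer than $D$ choices of weight 1. By Jensen's inequality,

$$z^D\le\mathbb E[Z^D\mid f_c\in I_c(\pi)]\le2^D(z/4+D)^D ,$$

so $z\le4D=8Q$. All candidates lie in $F_c\cap V$. By Markov's inequality and a union bound over at most $Q^2$ pairs $(c,j)$, part (i) fails with probability at most $Q^2(2^{-Q}+8Q^{-3})\le9/Q$.

The word $x$ given to $c$ is determined by $\Pi_R$. So the probability that $x\in F_c$ and $P_R(c,x)<4\delta$ is at most $4\delta$. If $x\in F_c$ and $P_R(c,x)\ge4\delta$, then $x$ is a candidate in some round. Thus (ii) fails with probability at most $4\delta m\le1/Q$. □

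To take union bounds over the candidates, we give them fixed names. A *slot* is a triple $\sigma=(c,j,i)$, where $c$ is a client, $j\in[R]$ is a round, and $i\in[Q^4]$. There are at most $Q^6$ slots. Each slot has a *dummy word*, uniform on $[m]^k$ and independent of everything else. Let $X^\sigma$ be the lexicographically $i$th candidate of $c$ in round $j$ if there is one, and the dummy word otherwise.

Let $\mu^\sigma$ be the distribution of $X^\sigma$ given $\Pi_{j-1}$. A word can be a candidate only if it lies in $F_c$ and the conditional probability of this is below $4\delta$. Therefore

$$\mu^\sigma(x)\le4\delta+m^{-k}\le5\delta\qquad\text{for all }x. \tag{2}$$

The *forecast* $q^\sigma_\ell$ is the distribution of the $\ell$th letter under $\mu^\sigma$, given that the preceding letters are $X^\sigma_1,\dots,X^\sigma_{\ell-1}$. A value $v\in[m]$ is *light* for this forecast if $q^\sigma_\ell(v)\le\tau$, and *heavy* otherwise. Let $p^\sigma_\ell$ agree with $q^\sigma_\ell$ on light values and vanish on heavy ones.

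**Lemma 8** *With probability at least $1-1/Q$, every slot satisfies $\sum_{\ell}p^\sigma_\ell([m])\ge k/8$.*

*Proof* Fix a slot $\sigma$ of round $j$, and condition on $\Pi_{j-1}$. After any prefix, fewer than $g$ values are heavy. By first choosing the heavy positions, we see that at most $2^k(gm)^{k/2}=(h/2)^k$ words in the support of $\mu^\sigma$ have $k/2$ or more heavy letters. Let $\Lambda$ be the number of light letters of $X^\sigma$. By (2), $\Pr[\Lambda\le k/2]\le5\cdot2^{-k}$.

Given the preceding letters, letter $\ell$ is light with probability $u_\ell=p_\ell^\sigma([m])$. Since $(1+u_\ell)e^{-u_\ell}\le1$, exposing the letters in order gives $\mathbb E[2^\Lambda e^{-\sum_\ell u_\ell}]\le1$. Hence

$$\Pr\Big[\Lambda> k/2\text{ and }\sum_\ell u_\ell<k/8\Big]\le2^{-k/2}e^{k/8}\le e^{-k/5}.$$

Finally, $Q^6(5\cdot2^{-k}+e^{-k/5})\le1/Q$. □

### 3.3 Conflicts between rounds

A *selection* is a set $T$ of slots that belong to distinct clients. We write $T_j$ for its slots of round $j$. The selection is *valid* if the words $X^\sigma$, $\sigma\in T$, are pairwise disjoint. There are at most $Q^{6L}$ selections of size $L$, so

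$$\sum_{T\ne\emptyset}e^{-\beta|T|}\le\sum_{L\ge1}Q^{-L}\le2/Q. \tag{3}$$

Given $T$, let

$$A_{j,\ell}=[m]\setminus\{X^\sigma_\ell:\sigma\in T_1\cup\dots\cup T_{j-1}\}$$

be the part of rack $\ell$ left free by the rounds before $j$. The *waste* of round $j$ is the forecast mass that falls outside these sets:

$$W_j(T)=\sum_{\sigma\in T_j}\sum_{\ell=1}^k q^\sigma_\ell([m]\setminus A_{j,\ell}).$$

We bound the waste of all rounds together. Bounding each round separately would lose a factor of $R$.

**Lemma 9** *With probability at least $1-2/Q$, every valid selection satisfies $\sum_jW_j(T)\le\beta|T|$.*

*Proof* Fix a nonempty selection $T$. Let $\mathcal G_j$ consist of $\Pi_j$ together with the polynomials and dummy words belonging to the slots in $T_1\cup\dots\cup T_j$. This information increases with $j$, and it determines the words and forecasts of these slots. Define

$$M_j=\prod_{\sigma\in T_j}\prod_{\ell=1}^k\mathbf 1[X^\sigma_\ell\in A_{j,\ell}]\cdot\exp\big(q^\sigma_\ell([m]\setminus A_{j,\ell})\big).$$

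Then $M_j$ is determined by $\mathcal G_j$, and the sets $A_{j,\ell}$ are determined by $\mathcal G_{j-1}$.

The word of a slot in $T_j$ is a function of $\Pi_{j-1}$, the polynomial of its client, and its dummy word. Since the clients in $T$ are distinct, Observation 6 shows that, given $\mathcal G_{j-1}$, these words are independent and have distributions $\mu^\sigma$. Expose their letters one at a time. Each factor of $M_j$ has conditional expectation $(1-y)e^y\le1$, where $y=q^\sigma_\ell([m]\setminus A_{j,\ell})$. Thus $\mathbb E[M_j\mid\mathcal G_{j-1}]\le1$, and so $\mathbb E[M_1\cdots M_R]\le1$.

If $T$ is valid, then $M_1\cdots M_R=\exp(\sum_jW_j(T))$. By Markov's inequality, $T$ is valid and violates the bound with probability at most $e^{-\beta|T|}$. Now apply (3). □

### 3.4 Conflicts within a round

We need a birthday bound for unequal distributions.

**Lemma 10** *Let $Y_1,\dots,Y_L$ be independent random elements of $[m]$, and let $0<\tau\le1/6$. Let $w(v)$ be the sum of those probabilities $\Pr[Y_i=v]$ that are at most $\tau$. Then*

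$$\Pr[Y_1,\dots,Y_L\text{ are distinct}]\le\exp\Big(-\sum_{v}\max\{0,\ \tau w(v)-9\tau^2\}\Big).$$

*Proof* Fix $v$, let $N_v$ be the number of variables equal to $v$, and let $p_1,p_2,\dots$ be the terms of $w=w(v)$. Considering only the corresponding variables, we get

$$\Pr[N_v\le1]\le\prod_i(1-p_i)\cdot\Big(1+\sum_i\frac{p_i}{1-p_i}\Big)\le e^{-w}\big(1+(1+2\tau)w\big)\le(1+w)e^{-w+2\tau w}.$$

For $0\le y\le1/2$, the maximum of $\ln(1+w)-(1-y)w$ over $w\ge0$ is $-\ln(1-y)-y\le y^2$. Taking $y=3\tau$ gives $\Pr[N_v\le1]\le\exp(-\tau w+9\tau^2)$. This probability is also at most 1, and Fact 2 completes the proof. □

The next bound holds for all boxes at once. It can therefore be applied to a box that depends on the whole execution.

**Lemma 11** *With probability at least $1-2/Q$, the following holds. For every valid selection $T$ whose slots all have the same round, and all $A_1,\dots,A_k\subseteq[m]$,*

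$$\sum_{\sigma\in T}\sum_{\ell=1}^kp^\sigma_\ell(A_\ell)\le\beta g|T|+9\tau\sum_{\ell=1}^k|A_\ell| .$$

*Proof* Fix a nonempty selection $T$ of slots of round $j$, and condition on $\Pi_{j-1}$. The words of $T$ are then independent. Expose all their first letters, then all their second letters, and so on. Given the positions before $\ell$, the letters in position $\ell$ are independent with distributions $q^\sigma_\ell$. The quantity

$$\Phi_\ell=\sum_v\max\Big\{0,\ \tau\sum_{\sigma\in T}p^\sigma_\ell(v)-9\tau^2\Big\}$$

is determined at this point, and by Lemma 10 the letters are distinct with probability at most $e^{-\Phi_\ell}$. It follows that

$$\mathbb E\Big[\mathbf 1[T\text{ is valid}]\cdot e^{\sum_\ell\Phi_\ell}\Big]\le1 .$$

By Markov's inequality and (3), with probability at least $1-2/Q$ every such valid $T$ has $\sum_\ell\Phi_\ell\le\beta|T|$. For every set $A_\ell$ we have $\Phi_\ell\ge\tau\sum_\sigma p^\sigma_\ell(A_\ell)-9\tau^2|A_\ell|$. Sum over $\ell$ and divide by $\tau$. □

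### 3.5 Number of rounds

**Theorem 12** *Assume (1). On the instances of Sect. 3.1, a randomized blackboard protocol with bandwidth $B$ and $R\le\frac{g\ln\lambda}{640}$ rounds outputs a maximal assignment with probability at most $16/Q$.*

*Proof* By fixing the coins, we may assume that the protocol is deterministic. Note that $R\le m$. With probability at least $1-16/Q$, the conclusions of Lemmas 5, 7, 8, 9 and 11 all hold. Assume that they do, and that the output is an assignment. We show that it is not maximal.

By Lemma 7, the output words are the words of a valid selection $T$. Put $L_j=|T_j|$ and $a_j=m-L_1-\dots-L_{j-1}$, so that $|A_{j,\ell}|=a_j$ for all $\ell$. Lemma 8, followed by Lemma 11 for $T_j$ and the sets $A_{j,\ell}$, gives

$$\frac{kL_j}{8}-W_j(T)\le\sum_{\sigma\in T_j}\sum_\ell p^\sigma_\ell(A_{j,\ell})\le\beta gL_j+9\tau ka_j .$$

Since $\beta g\le k/16$, we get $L_j\le144\tau a_j+16W_j(T)/k$. That is,

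$$a_{j+1}\ge(1-144\tau)\,a_j-\frac{16}{k}W_j(T).$$

By Lemma 9, the subtracted terms sum to at most $16\beta m/k\le\tau m$. Also $1-144\tau\ge e^{-160\tau}$, because $\tau\le4^{-7}$. Therefore

$$\frac{a_{R+1}}m\ge e^{-160R/g}-\tau\ge\lambda^{-1/4}-\lambda^{-1/2}\ge8\lambda^{-1/2}=\frac{2h}m ,$$

where the last inequality uses $\lambda^{1/4}\ge9$. So at least $2h$ clients are unsatisfied, and every rack has at least $2h$ free servers. By Lemma 5, any one of these clients can be added. □

The remaining lower bounds follow by choosing the parameters.

**Corollary 13** *Fix constants $\eta>0$ and $\gamma$. Let $k^{2+\eta}\le n\le k^\gamma$ and $b\le2^{\sqrt k}$. With bandwidth $b$, solving $k$-MSA on complete instances requires $\Omega(k\log k/\log(kb))$ rounds.*

*Proof* Put $B=nb$. Let $g$ be the largest power of 4 not exceeding $k/(112\ln(n^2b))$. Then $g=\Theta(k/\log(kb))=\Omega(\sqrt k)$. Let $\lambda$ be the largest power of 4 not exceeding $\min\{g,k^\eta\}$, so that $\ln\lambda=\Omega(\log k)$.

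The instance has $(k+1)\lambda g\le k^{2+\eta}\le n$ nodes. Hence $Q\le n^2b$, and (1) holds for large $k$. Add servers that occur in no acceptable star until there are $n$ nodes. Now apply Observation 4 and Theorem 12. □

**Corollary 14** *Let $k\ge\log^2n$. In CONGEST, $k$-MSA with unit capacities requires*

(i) *$\Omega(k)$ rounds if $k\le n^{1/2-\varepsilon}$ for a constant $\varepsilon>0$, and*

(ii) *$\Omega(\min\{k/\log n,\sqrt{n/\log n}\})$ rounds in general.*

*Proof* For (i), choose a constant $\eta>0$ such that $n_0=\lceil k^{2+\eta}\rceil\le n$. Take the instance of Corollary 13 with $n_0$ nodes and $b=O(\log n)=O(\sqrt k)$. Attach $n-n_0$ clients with empty policies to one server. Observation 4 still applies with $\Delta=n_0$, and $\log(kb)=O(\log k)$.

For (ii), use stars of size $k'=\min\{k,\lfloor\sqrt{n\ln n}/13\rfloor\}$. Put $B=nb$ and $\lambda=4^7$, and let $g$ be the largest power of 4 not exceeding $k'/(112\ln(n^2b))$. Then $(k'+1)\lambda g\le n$, and (1) holds with $k'$ in place of $k$ for large $n$. Pad with unused servers. Theorem 12 gives a bound of $\Omega(g)=\Omega(k'/\log n)$. □

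**Corollary 15** *With $t$ clients and $k\ge t^2$, a blackboard protocol for $k$-MSA with bandwidth $B\le2^{k/t}$ requires $\Omega(t)$ rounds.*

*Proof* Let $m$ be the largest power of 4 not exceeding $t$, and put $\lambda=4^7$ and $g=m/\lambda$. Give the other $t-m$ clients empty policies. For large $t$ we have $g\ge\lambda$ and $112g\ln Q\le\frac t{146}(\ln(kt)+k/t)\le k$. So Theorem 12 applies. □

## 4 Distributed algorithms

This section gives two algorithms. The first works on every network and matches Corollary 14(i) up to a factor of $O(\log n)$. The second matches Corollary 13 up to a constant factor.

### 4.1 General networks

We use the virtual graph of [10]. We may assume that $cap(s)\le\deg(s)$. Give each server one numbered copy for each unit of its remaining capacity. An *incarnation* consists of an unsatisfied client $c$, a star in $F_c$, and one copy of each server in the star. Let $H$ be the graph on incarnations in which two are adjacent if they share the client or a copy. It has at most $n^{2k+1}$ vertices, and it has none exactly when the current assignment is maximal.

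In [10] a priority has $O(k\log n)$ bits. Algorithm **Policy-Luby** (Algorithm 1) sends a rounded logarithm instead, which saves a factor of $k$. Here $a$ is a sufficiently large constant.

**Alg. 1 Policy-Luby** (one phase)

1. Each server announces its number of remaining copies.
2. Each client $c$ with $z_c\ge1$ incarnations picks one uniformly at random, and draws $t_c$ from the exponential distribution with rate $z_c$. It sends the relevant copy number and $\lfloor n^a\ln t_c\rfloor$ to each server of the incarnation.
3. Each server grants each requested copy to the request with the smallest value, breaking ties by identifier.
4. A client whose requests are all granted takes its star and informs the servers, which renumber their remaining copies.

**Theorem 16** *With high probability, $k$-MSA can be solved in $O(k\log n)$ CONGEST rounds. For unit capacities it can also be solved in $O(\sqrt{n\log n})$ rounds, for every $k$.*

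*Proof* Suppose first that the exact values $t_c$ are compared. Give every vertex of $H$ an independent exponential value with rate 1. The smallest value at a client, and the incarnation attaining it, have the joint distribution used in Step 2. Under this coupling, a phase takes an independent set that contains every local minimum of $H$. Up to renumbering, the new graph is obtained by deleting this set and its neighbors. By Fact 3, after $O(k\log n)$ phases no edge remains, with high probability. One more phase takes the isolated vertices.

Now consider the rounding. The variable $\ln t_c+\ln z_c$ has density $e^{y-e^y}\le1$. So two given clients have the same rounded value with probability at most $2n^{-a}$. Also, $|\ln t_c|\le n+2k\ln n$ except with probability $2e^{-n}$. By a union bound, with high probability all comparisons agree with the exact ones, and all messages have $O(\log n)$ bits.

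For unit capacities, first run the algorithm on the stars of size at most $k_0=\lceil\sqrt{n/\log n}\rceil$. This takes $O(k_0\log n)$ rounds. Then run it on all stars. While $H$ has a vertex, each phase accepts the globally smallest request, and so uses up more than $k_0$ servers. Hence $n/k_0$ further phases suffice. □

Used in place of the subroutine of [10], Theorem 16 reduces the factor $k^2$ in the running times of that paper to $k$.

### 4.2 Complete instances

Let $b\ge\log n$ and $\omega=\lceil b/\log n\rceil$, so that a link carries $\omega$ identifiers in $O(1)$ rounds. An assignment has at most $t=\lfloor|S|/k\rfloor$ stars. Call a pair $(c,X)$ *live* if $c$ is unsatisfied, $X\in F_c$, and all servers of $X$ are free.

In $O(1)$ rounds the clients and the servers can be ranked by identifier. The first client serves as the *leader*. Since $|C|\le|S|$, the $i$th client can talk to the leader through the $i$th server. Algorithm **Sample-Greedy** (Algorithm 2) is repeated until no pair is live.

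**Alg. 2 Sample-Greedy** (one phase)

1. The servers announce whether they are free. Each client that has live pairs reports their number to the leader, rounded up to a power of 2.
2. The leader draws $z=t\omega$ clients independently, with probabilities proportional to the reported numbers.
3. For each time that it is drawn, a client sends the leader an independent uniform sample from its live pairs.
4. The leader scans the samples in the order of the draws and accepts each one that is still live. It informs the servers concerned, and they inform their clients.

**Theorem 17** *On complete instances with bandwidth $b\ge\log n$, **Sample-Greedy** finds a maximal assignment in $O(k\log n/\log(kb)+\log n)$ rounds with high probability.*

*Proof* A phase takes $O(1)$ rounds. In Step 1 only exponents are sent. In Step 3 the samples consist of $zk\le|S|\omega$ server identifiers. The leader gives each client an interval of positions in this list, and each server relays a fixed block of $\omega$ positions.

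Put $R=\lceil k\log n/\log(kb)\rceil$ and $\theta=4/(R\omega)$. Since $R\omega\ge kb/\log(kb)$, we have $\log(1/\theta)=\Omega(\log(kb))$ for large $n$. Every phase accepts its first sample, so we are done if $t\le R$. Assume that $t>R$.

Consider a phase that starts with $N$ live pairs. The samples are independent, and each equals any given live pair with probability at least $1/(2N)$. Call the phase *good* if it leaves at most $\theta N$ live pairs, or accepts at least $\theta z/4=t/R$ stars. As long as more than $\theta N$ pairs are live, the next sample is accepted with probability at least $\theta/2$. By the Chernoff bound, whatever happened earlier, the phase fails to be good with probability at most

$$\Pr[\mathrm{Bin}(z,\theta/2)<\theta z/4]\le e^{-\theta z/16}=e^{-t/(4R)}\le e^{-1/4}.$$

Initially there are at most $n^{k+1}$ live pairs. So there are $O(1+k\log n/\log(1/\theta))=O(R)$ good phases of the first kind, and at most $R$ of the second kind. Hence $O(R+\log n)$ phases suffice with high probability. □

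Together with Corollary 13, this determines the complexity of complete instances.

**Corollary 18** *Fix constants $\eta>0$ and $\gamma$. For $k^{2+\eta}\le n\le k^\gamma$ and $\log n\le b\le2^{\sqrt k}$, the randomized round complexity of $k$-MSA on complete instances with bandwidth $b$ is*

$$\Theta\!\left(\frac{k\log k}{\log(kb)}\right).$$

*In particular, it is $\Theta(k)$ in CONGEST, and it remains $\Theta(k)$ for every larger bandwidth polynomial in $n$.*
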